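# Instance-wise recovery bounds for multi-response errors-in-variables regression via a matrix harmonic mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wu bounded the error of a nonconvex low-rank estimator in multi-response regression with noisy or missing covariates. The noise level in their bound grows with the nuclear norm of the coefficient matrix. We show that the relevant noise level is a matrix: a regularized harmonic mean, over missingness patterns, of the residual covariance. A polynomial-time estimator attains Frobenius and nuclear norm bounds given by the eigenvalues of this matrix. A local minimax lower bound of the same form holds around every coefficient matrix. The two bounds agree up to one factor in the sample size, logarithmic in the signal-to-noise ratio. Over near low-rank classes they give the minimax rate without logarithmic loss in a wide range of sample sizes. For matrices with Gaussian factors and a long spectral tail, the error is proportional to the response noise even when the signal is much stronger.

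## 1 Introduction

Large association studies often relate many responses to the same covariates, and a low-rank coefficient matrix is a standard way to share information among them. For clean covariates, the resulting estimation problem is well understood [14]. In practice, covariates are often recorded with error or not recorded at all.

Most theory for corrupted covariates concerns a single response. Loh and Wainwright [12] replaced the unobserved moments in the least squares loss by unbiased surrogates. Wang et al. [19] sharpened the dependence on the missing rate and gave lower bounds that reflect the value of complete cases. Chandrasekher et al. [3] analysed imputation. Risebrow and Berrett [16] obtained matching bounds with unknown covariate covariance when the signal-to-noise ratio is bounded.

For several responses, Wu et al. [20] studied sparse low-rank coefficients, and Li and Wu [10] studied near low-rank ones; see [11] for general matrix regression. Consider $d_1$ covariates, $d_2$ responses and noise level $\sigma$, and put $D=\max(d_1,d_2)$. The main recovery theorem of [10] states that, over the matrix $\ell_q$-ball of radius $R_q$,
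$$
\|\hat\Theta-\Theta^*\|_F^2\lesssim R_q\lambda^{2-q},\qquad \|\hat\Theta-\Theta^*\|_*\lesssim R_q\lambda^{1-q}. \tag{1}
$$
For missing data, $\lambda$ is at least of order $(\sigma+\|\Theta^*\|_*)\sqrt{D/n}$. When $\|\Theta^*\|_*\gtrsim\sigma$, the hypotheses are verified for $n\gtrsim d_2^4D$.

Bounds of this type do not use a special feature of multivariate responses. If $k$ covariates of a sample are missing, the resulting disturbance of its response vector lies in a subspace of dimension at most $k$. This subspace changes from sample to sample, so every direction may be undisturbed in part of the data. Two difficulties arise in exploiting this. First, the subspaces depend on the unknown $\Theta^*$. Second, the model is nearly singular when $\sigma$ is small, so rare patterns can dominate the Fisher information and the Kullback–Leibler divergence.

This article makes three contributions. First, we identify an effective noise matrix and construct an estimator whose error is controlled by it (Theorem 1). Second, we prove a corresponding lower bound around every matrix, with no condition on rank, coherence or signal strength (Theorem 2). Third, we evaluate the effective noise. This improves (1) for all $q\in[0,1]$, shows how a spectral tail offsets missing data, and gives the minimax rate (Corollaries 1–3).

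Section 2 describes the model and the estimator. Section 3 states the main results, Section 4 derives their consequences, and Section 5 concludes. Proofs are in the appendices.

Weighting incomplete cases by their inverse residual variance goes back to Dagenais [4] and Beale and Little [1]. The closest finite-sample analysis we know is [16]. It uses scalar weights for one response and a fixed number of patterns, each seen at least of order $d_1$ times. Here the weights are noncommuting matrices, and typically no pattern is seen twice. Our fixed-point equation resembles those defining M-estimators of scatter [13]. The lower bound combines the idea of the van Trees inequality [6] with the Gaussian divergence operator [15] and a moment comparison in the style of [2, 9].

We close with notation. Let $d=\min(d_1,d_2)$. Singular values $\sigma_j(\cdot)$ are in decreasing order and padded with zeros. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Applied to a vector, they refer to the corresponding diagonal matrix. We write $|\cdot|$ for the Euclidean norm or cardinality, $\preceq$ for the Loewner order, $e_j$ for coordinate vectors, and $I_S$ for the projection onto the coordinates in $S$. Finally, $\mathbb B_q(R_q)=\{\Theta:\sum_j\sigma_j(\Theta)^q\le R_q\}$, where $q=0$ bounds the rank.

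## 2 Problem setup

### 2.1 Model setting

We observe $n$ independent copies $(y_i,z_i,S_i)$ from the model
$$
y=\Theta^{*\top}x+\epsilon,\qquad z=(I-I_S)(x+w),\qquad \Theta^*\in\mathbb R^{d_1\times d_2}.
$$
Here $x\sim N(0,\Sigma_x)$, $w\sim N(0,\sigma_w^2I)$, $\epsilon\sim N(0,\sigma^2I)$ and $S$ are independent, and $\sigma>0$. The set $S$ of missing coordinates contains each index independently with probability $\rho$. The two models of [10] are the cases $\rho=0$ and $\sigma_w=0$.

Up to the conditioning of $\Sigma_x$, the residual covariance in pattern $S$ is
$$
V_S(\Theta)=\sigma^2I+\Theta^\top(\sigma_w^2I+I_S)\Theta .
$$

**Definition 1.** Let $A$ be a random positive definite matrix taking finitely many values, and let $\eta\in(0,1)$. The *regularized harmonic mean* $\mathcal H_\eta[A]$ is the fixed point of
$$
\Phi(K)=\big[\mathbb E(A+\eta K)^{-1}\big]^{-1},\qquad K\succeq0. \tag{2}
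$$
The *effective noise matrix* is $H_\eta(\Theta)=\mathcal H_\eta[V_S(\Theta)]$. Its eigenvalues are $h_1(\Theta,\eta)\ge h_2(\Theta,\eta)\ge\cdots$.

The term $\eta K$ limits the influence of events of probability below $\eta$. Existence and uniqueness are part of Lemma 1.

### 2.2 Error-corrected reweighted estimator

Given matrices $A_i\succeq\sigma^2I$, $i\in O$, with average $\bar A$, let $\hat\Phi$ be the map (2) for their empirical distribution. Define $\mathrm{HM}_\eta(A_i:i\in O)$ as the result of $\lceil\log_2(2\|\bar A\|_{\rm op}/\sigma^2)\rceil$ iterations of $\hat\Phi$, started at $2\bar A$.

Let $\omega\ge\|\Theta^*\|_{\rm op}$, let $\theta\ge1$ be a confidence parameter, and let $C_0$ be a large constant. Set
$$
T=\Big\lceil\log_2\Big(2+\frac{\omega^2}{\sigma^2}\Big)\Big\rceil,\quad u=\theta d_1,\quad \eta_0=\frac{4C_0Tu}{n},\quad \lambda=\sigma\sqrt{\frac{C_0u}{n}}.
$$
Split the sample into batches $0,\dots,T+1$. The first and last have size $\lfloor n/3\rfloor$, and the others have size $\lfloor n/(3T)\rfloor$.

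**Step 1.** Using batch 0, choose $U\in\mathbb R^{d_2\times d}$ with orthonormal columns whose span contains the row space of $\sum_i z_iy_i^\top$. In all other batches, replace $y_i$ by $U^\top y_i$.

**Step 2.** Start from $(\Theta_0,Q_0)=(0,\omega^2I_d)$. For $t=1,\dots,T+1$, use batch $t$ to update $(\Theta,Q)=(\Theta_{t-1},Q_{t-1})$ as follows. Let $O_j=\{i:j\notin S_i\}$ and $N_{jk}=|O_j\cap O_k|$, and compute
$$
\begin{aligned}
\hat\Gamma_{jk}&=N_{jk}^{-1}\sum_iz_{ij}z_{ik}-\sigma_w^2\mathbf 1_{j=k},& A_i&=V_{S_i}(\Theta)+Q,\\
K_j&=\mathrm{HM}_{\eta_0}(A_i:i\in O_j),& W_{ij}&=(A_i+\eta_0K_j)^{-1},\\
g_{ij}&=z_{ij}(y_i-\Theta^\top z_i)-\Theta^\top(I_{S_i}\hat\Gamma-\sigma_w^2I)e_j,\quad&
b_j&=\Big(\sum_{i\in O_j}W_{ij}\Big)^{-1}\sum_{i\in O_j}W_{ij}g_{ij}.
\end{aligned}
$$
With $B$ the matrix with rows $b_j^\top$, put
$$
\Theta_t=\Theta+\hat\Gamma^{-1}B,\qquad Q_t=\eta_0\,\mathrm{HM}_{8\eta_0}(A_i:i\text{ in batch }t).
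$$

**Step 3.** Obtain $\hat\Theta$ from $\Theta_{T+1}U^\top$ by replacing each singular value $s$ by $(s-\lambda)_+$. If any operation is undefined, return zero.

The matrix $\hat\Gamma$ is a version of the surrogate in [12], and Step 3 is the proximal map of the nuclear norm. The matrix $Q_t$ is a computable bound on the current error.

### 2.3 Regularity conditions

We assume throughout that, for some $\kappa\ge1$,
$$
\kappa^{-1}I\preceq\Sigma_x\preceq\kappa I,\qquad \sigma_w^2\le\kappa,\qquad 1-\rho\ge\kappa^{-1}.
$$
Unless stated otherwise, the positive constants $c,C,c_0,C_0,\dots$ depend only on $\kappa$. The estimator uses $\sigma,\sigma_w,\omega$ and $\kappa$. It does not use $\Sigma_x$, $\rho$, $q$ or $R_q$. We will often use the consequence
$$
V_S(\Theta+\Delta)\preceq2V_S(\Theta)+4\kappa\Delta^\top\Delta. \tag{3}
$$

## 3 Main results

Both theorems are expressed through the vector $\psi(\Theta,\eta)$ with entries
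$$
\psi_j(\Theta,\eta)=\min\left\{\sigma_j(\Theta),\ \sqrt{\frac{d_1h_j(\Theta,\eta)+d_2\sigma^2}{n}}\right\},\qquad j\le d.
$$
We first record the basic properties of the harmonic mean.

**Lemma 1.** *In the setting of Definition 1, the following hold.*

(i) *The map $\Phi$ is monotone and has a unique fixed point $H$. If $\Phi(K)\preceq K$, then $H\preceq K$. If $\Phi(K)\succeq K$, then $H\succeq K$.*

(ii) *If $b>0$ and $A'+b\eta'H\preceq b(A+\eta H)$ almost surely, then $\mathcal H_{\eta'}[A']\preceq bH$. In particular, $\mathcal H_\eta[A]$ is monotone in $A$ and $\eta$, and homogeneous in $A$.*

(iii) *We have $H\preceq\mathbb EA/(1-\eta)$. Let $B\succ0$ be fixed. If $A\succeq B$ almost surely, then $H\succeq B/(1-\eta)$. If $A\succeq B$ with probability at least $1-\eta/2$, then $H\succeq B/2$.*

### 3.1 Statistical recovery bounds

**Theorem 1.** *Let $\|\Theta^*\|_{\rm op}\le\omega$ and $n\ge C(\theta Td_1+d_2)$. Put $\eta_+=52\kappa\eta_0$, which is of order $\theta Td_1/n$. With probability at least $1-(T+2)e^{-\theta d_1}$,*
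$$
\sigma_{2j-1}(\hat\Theta-\Theta^*)\le C\sqrt\theta\,\psi_j(\Theta^*,\eta_+)\qquad\text{for all }j\le d.
$$
*Consequently,*
$$
\|\hat\Theta-\Theta^*\|_F^2\le C\theta\sum_j\psi_j(\Theta^*,\eta_+)^2,\qquad
\|\hat\Theta-\Theta^*\|_*\le C\sqrt\theta\sum_j\psi_j(\Theta^*,\eta_+).
$$

**Remark 1.** (i) The radius $\omega$ enters only through the logarithm $T$. The threshold $\lambda$ does not depend on $\Theta^*$.

(ii) The proof only uses that the true noise level lies in $[0,\sigma]$. Any upper bound may therefore serve as $\sigma$, in both the estimator and $\psi$.

(iii) On the event of the theorem, every call to HM takes $O(T)$ iterations. The estimator thus uses polynomially many standard matrix operations.

### 3.2 Local minimax lower bounds

Let $\eta_-=c_0d_1/n$ for a small constant $c_0$. Around a matrix $\Theta^\circ$, define
$$
\mathcal N(\Theta^\circ)=\Big\{\Theta^\circ+\Delta:\ \sigma_j(\Delta)\le\sigma_j(\Theta^\circ)\ \text{for all }j,\quad
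\Delta^\top\Delta\preceq\frac{d_1H_{\eta_-}(\Theta^\circ)+d_2\sigma^2I}{n}\Big\}.
$$

**Theorem 2.** *Let $n\ge d_1$, and let $\|\cdot\|$ be the Frobenius or nuclear norm. For every $\Theta^\circ\in\mathbb R^{d_1\times d_2}$,*
$$
\inf_{\tilde\Theta}\ \sup_{\Theta\in\mathcal N(\Theta^\circ)}
\mathbb P_\Theta\Big(\|\tilde\Theta-\Theta\|\ge c\,\|\psi(\Theta^\circ,\eta_-)\|\Big)\ge c .
$$
*The infimum is over all estimators, including those that know $\Theta^\circ,\Sigma_x,\sigma,\sigma_w$ and $\rho$.*

**Remark 2.** (i) The upper bound is essentially uniform over $\mathcal N(\Theta^\circ)$. Let $n\ge d_2$, $d_1/n\le\eta<1/2$ and $\Theta\in\mathcal N(\Theta^\circ)$. By (3),
$$
V_S(\Theta)\preceq6\kappa\big(V_S(\Theta^\circ)+\eta H_{2\eta}(\Theta^\circ)\big).
$$
Lemma 1(ii) gives $H_\eta(\Theta)\preceq6\kappa H_{2\eta}(\Theta^\circ)$. Since $\sigma_{2j-1}(\Theta)\le2\sigma_j(\Theta^\circ)$, we get $\|\psi(\Theta,\eta)\|\le C\|\psi(\Theta^\circ,2\eta)\|$.

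(ii) Fix $\theta$, and let $n\ge D$ and $\omega\ge2\|\Theta^\circ\|_{\rm op}$. With $CTn$ observations, $2\eta_+$ is at most the value of $\eta_-$ for $n$ observations. Hence, on $\mathcal N(\Theta^\circ)$, our estimator with $CTn$ observations is as accurate, up to a constant, as the best estimator designed for that neighbourhood with $n$ observations.

(iii) The factor $T$ affects only the level $\eta$. The theorems match up to constants whenever $H_{\eta_+}\preceq CH_{\eta_-}$. This holds for every matrix of operator norm at most $\omega$ once $n\ge C\theta Td_1(1+\omega^2/\sigma^2)$. Indeed, then $\eta_+H_{\eta_+}\preceq\sigma^2I$, so both matrices lie between $(\mathbb EV_S^{-1})^{-1}$ and twice that matrix. The next section gives cases where far fewer observations suffice.

## 4 Consequences for errors-in-variables regression

In this section $\theta$ is fixed and absorbed into the constants. Write $s_j=\sigma_j(\Theta^*)$ and $\lambda_0=\sigma\sqrt{D/n}$. Let $m=\rho d_1$ be the expected number of missing covariates per sample.

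### 4.1 Near low-rank matrices

**Proposition 1.** *Let $\eta\le1/4$ and $k=\lfloor2m\rfloor$. For every $\Theta^*$ and all valid indices,*
$$
h_j(\Theta^*,\eta)\le2\sigma^2+2(\rho+\sigma_w^2)s_j^2,\qquad
h_{j+k}(\Theta^*,\eta)\le4\sigma^2+4\sigma_w^2s_j^2 .
$$

**Corollary 1.** *Let $\Theta^*\in\mathbb B_q(R_q)$ with $q\in[0,1]$. On the event of Theorem 1,*
$$
\begin{aligned}
\|\hat\Theta-\Theta^*\|_F^2&\le CR_q\lambda_0^{2-q}+C\frac{d_1}{n}\Big(\sigma_w^2\sum_js_j^2+\rho\sum_{j\le2m}s_j^2\Big),\\
\|\hat\Theta-\Theta^*\|_*&\le CR_q\lambda_0^{1-q}+C\sqrt{\frac{d_1}{n}}\Big(\sigma_w\sum_js_j+\sqrt\rho\sum_{j\le2m}s_j\Big).
\end{aligned}
$$
*Moreover, (1) holds with $\lambda$ replaced by $(\sigma+\sqrt{\rho+\sigma_w^2}\,\|\Theta^*\|_{\rm op})\sqrt{D/n}$.*

**Remark 3.** The last assertion replaces the nuclear norm in the noise level of [10] by the operator norm. The displayed bounds go further: the coefficient of $R_q$ is the one for clean covariates, and only the top $2m$ singular values pay for missingness. If $T$ is too large for the sample at hand, one may use $\sigma+\omega$ in place of $\sigma$. Then $T\le2$, and the missing-data bound (1) follows from $n\ge CD$ alone.

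### 4.2 Missing data case

The effective noise also depends on the singular vectors. We now evaluate it for matrices with a Gaussian factor and an arbitrary spectrum:
$$
\Theta^*=d_1^{-1/2}G\Lambda O,\qquad \Lambda=\operatorname{diag}(\ell_1,\dots,\ell_d),\quad \ell_1\ge\dots\ge\ell_d\ge0. \tag{4}
$$
Here $G$ is a $d_1\times d$ standard Gaussian matrix and $O$ has orthonormal rows. For $\rho>0$ and $t>0$, define
$$
\tau(t)=\min\Big\{\tau\ge\sigma^2/\rho:\ \sum_j\frac{\ell_j^2}{\ell_j^2+\tau}\le t\Big\}.
$$
A similar implicit ridge parameter governs random projections [5].

**Proposition 2.** *Let $\sigma_w=0$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on $\delta$, such that with probability at least $1-Ce^{-cm}$ over $G$, for all $j\le d$,*
$$
\begin{aligned}
h_j(\Theta^*,\eta)&\le C\sigma^2\Big(1+\frac{\ell_j^2}{\tau((1+\delta)m)}\Big)&&\text{if }\eta\le c,\\
h_j(\Theta^*,\eta)&\ge c\sigma^2\Big(1+\frac{\ell_j^2}{\tau((1-\delta)m)}\Big)&&\text{if }\eta\ge e^{-cm}.
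\end{aligned}
$$

**Corollary 2.** *In the setting of Proposition 2, let $\omega\ge3\ell_1$ and $n\ge C(Td_1+d_2)$, with constants now depending on $\kappa$ and $\delta$. With probability at least $1-Ce^{-cm}-(T+2)e^{-\theta d_1}$,*
$$
\|\hat\Theta-\Theta^*\|_F^2\le C\sum_j\min(\ell_j^2,\lambda_0^2)+C\,\frac{\sigma^2d_1}{n}\cdot\frac{\sum_j\ell_j^2}{\tau((1+\delta)m)} .
$$

**Remark 4.** (i) Let $\ell_j=\ell j^{-\alpha}$ with $\alpha>1/2$, and suppose $m\ge1$ and $d\ge\lceil3m\rceil$. Then $\tau(3m/2)\ge\ell_{\lceil3m\rceil}^2$, so the second term is at most
$$
C_\alpha\frac{d_1}{n}\min\{\rho\ell^2,\ \sigma^2m^{2\alpha}\}.
$$
The cost of missingness stops growing with the signal strength $\ell$. Thus a spectral tail can make estimation easier than exact low rank does.

(ii) Let $\Lambda$ have $r$ entries equal to $\ell$ and the rest zero. If $r\le(1-\delta)m$, then $h_j\asymp\sigma^2+\rho\ell^2$ for $j\le r$ and $e^{-cm}\le\eta\le c$. If $r\ge(1+2\delta)m$, the squared error is $O(\sigma^2rD/n)$, as with complete data. In the latter case (1) gives $r(\sigma+r\ell)^2D/n$.

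(iii) By contrast, the rank-one matrix $\ell e_1e_1^\top$ has $h_1\le\sigma^2/(1-\rho-\eta)$ for $\eta<1-\rho$, directly from (2). So singular values alone do not determine the local rate.

Finally, we return to general $\sigma_w$ and determine the worst-case rate.

**Corollary 3.** *Put $r(t)=\min(R_qt^{-q},d)$. Suppose that $r(\omega)\ge2$, $\lambda_0\le\omega$ and*
$$
C(Td_1+d_2)\le n\le cd_1e^{cm}.
$$
*Over $\{\Theta\in\mathbb B_q(R_q):\|\Theta\|_{\rm op}\le\omega\}$, the minimax rate for squared Frobenius error is*
$$
\mathcal R=\lambda_0^2\,r(\lambda_0)+\frac{\omega^2d_1}{n}\Big(\sigma_w^2\,r(\omega)+\rho\min\{r(\omega),m\}\Big).
$$
*That is, $\hat\Theta$ has squared error at most $C\mathcal R$ with the probability in Theorem 1. Every estimator has squared error at least $c\mathcal R$ with probability at least $c$ at some member of the class.*

## 5 Conclusion

The local difficulty of multi-response errors-in-variables regression is described by the matrix equation
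$$
H^{-1}=\mathbb E\big(V_S(\Theta^*)+\eta H\big)^{-1},
$$
with $\eta$ of order $d_1/n$ up to the factor $T$. The resulting recovery bound is attained by a reweighted estimator. We make no claim that the nonconvex program of [10] attains it.

Three questions remain open. The factor $T$ comes from using fresh data in each round, and we do not know whether it can be removed. We have not optimized the dependence on $\kappa$, so the regime $\rho\to1$ is not resolved. The analysis also relies on Gaussian data.

## Appendix A. Proof of Theorem 1

We use the following standard facts.

**(F1)** (Hanson–Wright [18].) For a standard Gaussian vector $\gamma$ and a fixed matrix $M$, with probability at least $1-2e^{-t}$,
$$
|\gamma^\top M\gamma-\operatorname{tr}M|\le C(\sqrt t\,\|M\|_F+t\|M\|_{\rm op}).
$$

**(F2)** (Matrix Chernoff [17, Theorem 5.1.1].) Let $Y$ be a sum of independent $k\times k$ matrices lying between $0$ and $LI$. Then $\mathbb E\|Y\|_{\rm op}\le2\|\mathbb EY\|_{\rm op}+L\log k$. If $\mathbb EY=\mu I$, the bounds $Y\succeq\mu I/2$ and $Y\preceq2\mu I$ fail with probabilities at most $ke^{-\mu/(8L)}$ and $ke^{-\mu/(3L)}$.

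**(F3)** (Nets [18].) The operator norm of an $a\times b$ matrix is at most twice the maximum of its bilinear form over a fixed set of at most $9^{a+b}$ pairs of unit vectors.

**(F4)** ([18, Section 7.3].) The singular values of a $p\times k$ standard Gaussian matrix, $k\le p$, lie within $\sqrt k+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.

*Proof of Lemma 1.* Inversion reverses the Loewner order, so $\Phi$ is monotone. Operator convexity of inversion gives $\Phi(K)\preceq\mathbb EA+\eta K$. The iterates from $\mathbb EA/(1-\eta)$ therefore decrease. They stay above $\Phi(0)\succ0$ and converge to a fixed point.

Suppose $K_1\preceq\Phi(K_1)$ and $\Phi(K_2)\preceq K_2$, and let $a$ be minimal with $K_1\preceq aK_2$. If $a>1$, then $A+\eta aK_2\prec a(A+\eta K_2)$. Hence $K_1\preceq\Phi(aK_2)\prec a\Phi(K_2)\preceq aK_2$, a contradiction. This proves (i) and the first claim of (iii).

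The hypothesis of (ii) gives $\mathbb E(A'+\eta'bH)^{-1}\succeq(bH)^{-1}$, so (i) applies. The last two claims follow from $H=\Phi(H)\succeq B+\eta H$ and from $H^{-1}\preceq B^{-1}+\frac\eta2(\eta H)^{-1}$, respectively. ∎

**Lemma A.1.** *Let $A_1,\dots,A_N$ be independent copies of $A\succeq\sigma^2I_d$, let $\eta<1/4$, and put $K=\mathrm{HM}_\eta(A_i:i\le N)$. Then $\hat\Phi(K)\preceq K$. With probability at least $1-2de^{-\eta N/6}$,*
$$
\tfrac12\mathcal H_{\eta/2}[A]\preceq K\preceq2\mathcal H_{4\eta}[A].
$$

*Proof.* Write $\hat H_\eta$ for the harmonic mean of the empirical distribution. The starting point satisfies $\hat\Phi(2\bar A)\preceq2\bar A$. By monotonicity every iterate has this property, so $K\succeq\hat H_\eta$.

If an iterate $K'$ satisfies $K'\preceq a\hat H_{2\eta}$ with $a\ge2$, then $A_i+\eta K'\preceq\frac a2(A_i+2\eta\hat H_{2\eta})$. The next iterate is then at most $\frac a2\hat H_{2\eta}$. Since $\hat H_{2\eta}\succeq\sigma^2I$, the prescribed number of steps gives $K\preceq\hat H_{2\eta}$.

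For $H=\mathcal H_{\eta'}[A]$, the matrices $H^{1/2}(A_i+\eta'H)^{-1}H^{1/2}$ have mean $I$ and norm at most $1/\eta'$. Apply the lower tail in (F2) with $\eta'=4\eta$ and the upper tail with $\eta'=\eta/2$. Lemma 1(i) then gives $\hat H_{2\eta}\preceq2\mathcal H_{4\eta}[A]$ and $\hat H_\eta\succeq\frac12\mathcal H_{\eta/2}[A]$. ∎

We choose the constant in the sample size condition after $C_0$, so that $\eta_+\le1/4$. Each batch size $N$ satisfies $\eta_0N\ge C_0u$. Let $\bar\Theta=\Theta^*U$ be the coefficient matrix after Step 1.

**Lemma A.2.** *Condition on the batches before $t$, and suppose that $\Delta=\bar\Theta-\Theta$ satisfies $\Delta^\top\Delta\preceq Q$. Put $A=V_S(\Theta)+Q$ and $\bar H=2\mathcal H_{4\eta_0}[A]$. With probability at least $1-e^{-u}$,*
$$
(\Theta_t-\bar\Theta)^\top(\Theta_t-\bar\Theta)\preceq C_1\frac uN\bar H\preceq Q_t\preceq2\eta_0\mathcal H_{32\eta_0}[A],
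$$
*where $N$ is the size of batch $t$ and $C_1$ does not depend on $C_0$.*

*Proof.* *The patterns.* Given $O_j$, the matrices $A_i$, $i\in O_j$, are independent copies of $V_{S\setminus\{j\}}(\Theta)+Q\preceq A$. The binomial Chernoff bound and Lemma A.1 give, for all $j,k$,
$$
N_{jk}\ge\frac N{2\kappa^2},\qquad K_j\preceq\bar H,\qquad
\frac{\eta_0}4\bar H\preceq Q_t\preceq2\eta_0\mathcal H_{32\eta_0}[A]. \tag{A.1}
$$
The failure probability is at most $Cd_1^2e^{-c\eta_0N}\le e^{-u}/2$ for large $C_0$. Condition on patterns satisfying (A.1). The weights are now fixed, and the data are Gaussian.

*The mean.* The residual is
$$
r_i=y_i-\Theta^\top z_i=(\Delta+I_{S_i}\Theta)^\top x_i-\Theta^\top(I-I_{S_i})w_i+U^\top\epsilon_i .
$$
Hence $\operatorname{Cov}(r_i)\preceq2\kappa A_i$, and also $\operatorname{Cov}(z_i)\preceq2\kappa I$. For $i\in O_j$,
$$
\mathbb Ez_{ij}r_i=\Delta^\top\Sigma_xe_j+\Theta^\top(I_{S_i}\Sigma_x-\sigma_w^2I)e_j .
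$$
Since $\mathbb E\hat\Gamma=\Sigma_x$, it follows that $\mathbb EB=\Sigma_x\Delta$.

*The fluctuations.* Fix $a,v$ with $|a|=1$ and $v^\top\bar Hv=1$. Put
$$
M_j=\Big(N_{jj}^{-1}\sum_{i\in O_j}W_{ij}\Big)^{-1},\qquad
c_{ij}=\mathbf 1_{i\in O_j}\frac{a_j}{N_{jj}}W_{ij}M_jv .
$$
Lemma A.1 gives $M_j\preceq K_j\preceq\bar H$. Moreover, $W_{ij}A_iW_{ij}\preceq W_{ij}\preceq(\eta_0M_j)^{-1}$. Therefore
$$
\sum_ic_{ij}^\top A_ic_{ij}\le\frac{a_j^2}{N_{jj}},\qquad
c_{ij}^\top A_ic_{ij}\le\frac{a_j^2}{\eta_0N_{jj}^2}. \tag{A.2}
$$
Let $F$ have columns $f_j=\sum_iI_{S_i}\Theta c_{ij}$. Then
$$
a^\top(B-\Sigma_x\Delta)v=\sum_{i,j}\big(z_{ij}c_{ij}^\top r_i-\mathbb Ez_{ij}c_{ij}^\top r_i\big)-\operatorname{tr}\big(F^\top(\hat\Gamma-\Sigma_x)\big).
$$

The first term is a centred Gaussian quadratic form with one diagonal block per sample. Block $i$ has squared Frobenius norm at most $4\kappa^2\sum_jc_{ij}^\top A_ic_{ij}$. By (A.2), the whole form has Frobenius norm at most $C/\sqrt N$ and operator norm at most $C/(N\sqrt{\eta_0})$.

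For the second term, Cauchy–Schwarz and (A.2) give $|f_j|^2\le a_j^2$, so $\|F\|_F\le1$. For any such $F$, the term is the centred version of $\sum_iz_i^\top\tilde Fz_i$, where $\tilde F_{jk}=F_{jk}/N_{jk}$. This form has Frobenius norm at most $C/\sqrt N$ and operator norm at most $C/N$. Taking $F$ of rank one also controls the bilinear forms of $\hat\Gamma-\Sigma_x$.

Apply (F1) with deviation parameter a large multiple of $u$, then (F3), and use $\eta_0\ge u/N$. With probability at least $1-e^{-u}/2$,
$$
\|(B-\Sigma_x\Delta)\bar H^{-1/2}\|_{\rm op}+\|\hat\Gamma-\Sigma_x\|_{\rm op}\le C\sqrt{u/N}.
$$
In particular, $\|\hat\Gamma^{-1}\|_{\rm op}\le2\kappa$. Now
$$
\Theta_t-\bar\Theta=\hat\Gamma^{-1}\big[(B-\Sigma_x\Delta)-(\hat\Gamma-\Sigma_x)\Delta\big],
\qquad\Delta^\top\Delta\preceq Q\preceq\bar H .
$$
This proves the first inequality. The others follow from (A.1) if $C_0\ge4C_1$. ∎

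*Proof of Theorem 1.* *Step 1.* Let $X,Z,\boldsymbol\epsilon$ be the data matrices of batch 0, which has size $n_0$. Their rows are sub-Gaussian. Bernstein's inequality and (F3) give, with probability at least $1-e^{-u}$,
$$
\Big\|\frac{Z^\top X}{n_0}-(1-\rho)\Sigma_x\Big\|_{\rm op}\le C\sqrt{\frac un},\qquad
\Big\|\frac{Z^\top\boldsymbol\epsilon}{n_0}\Big\|_{\rm op}\le C\sigma\sqrt{\frac{u+d_2}n}.
$$
For $P=UU^\top$ we have $Z^\top X\Theta^*(I-P)=-Z^\top\boldsymbol\epsilon(I-P)$. Thus
$$
\|\Theta^*(I-P)\|_{\rm op}\le C\sigma\sqrt{(u+d_2)/n}\le\sigma. \tag{A.3}
$$
By (3), $V_S(\Theta^*P)\preceq6\kappa V_S(\Theta^*)$. In an orthonormal basis extending $U$, the matrix $V_S(\Theta^*P)$ equals $V_S(\bar\Theta)\oplus\sigma^2I$. By uniqueness, its harmonic mean splits in the same way. Hence
$$
h_j(\bar\Theta,\eta_+)\le6\kappa\,h_j(\Theta^*,\eta_+). \tag{A.4}
$$

*Step 2.* The hypothesis of Lemma A.2 holds initially and is reproduced by its conclusion. So the conclusion holds in all rounds, except with probability $(T+1)e^{-u}$.

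Let $K=H_{\eta_+}(\bar\Theta)$, and suppose a round starts with $Q\preceq a\eta_0K$, where $a\ge8$. By (3), $A\preceq2V_S(\bar\Theta)+5\kappa Q$. Therefore
$$
A+32\eta_0\,\frac a4K\preceq\frac a4\big(V_S(\bar\Theta)+52\kappa\eta_0K\big).
$$
Lemma 1(ii) gives $\mathcal H_{32\eta_0}[A]\preceq aK/4$, so the round ends with $Q_t\preceq(a/2)\eta_0K$.

The first round gives $Q_1\preceq2\eta_0(\sigma^2+\omega^2)I\preceq2^{T+1}\eta_0K$. By induction,
$$
Q_t\preceq\max(8,2^{T+2-t})\,\eta_0K .
$$
In particular, all $A_i$ are at most $C4^T\sigma^2I$, which proves Remark 1(iii). The last round starts with $a=8$ and has $N\ge n/4$. So $E=\Theta_{T+1}-\bar\Theta$ satisfies
$$
E^\top E\preceq16C_1\frac unK. \tag{A.5}
$$

*Step 3.* Thresholding changes a matrix by at most $\lambda$ in operator norm. Since $h_j\ge\sigma^2$, (A.3)–(A.5) give
$$
\sigma_j(\hat\Theta-\Theta^*)\le C\sqrt{\frac{u\,h_j(\Theta^*,\eta_+)+d_2\sigma^2}{n}}.
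$$
Lemma 1(iii) also gives $K\preceq2\sigma^2I+4\kappa\bar\Theta^\top\bar\Theta$. For $C_0\ge64C_1$, we obtain
$$
\Theta_{T+1}^\top\Theta_{T+1}\preceq2\bar\Theta^\top\bar\Theta+2E^\top E\preceq4\bar\Theta^\top\bar\Theta+\lambda^2I .
$$
Thus $\sigma_j(\hat\Theta)\le2\sigma_j(\Theta^*)$. Weyl's inequality yields $\sigma_{2j-1}(\hat\Theta-\Theta^*)\le3\sigma_j(\Theta^*)$. The two singular value bounds prove the theorem. ∎

## Appendix B. Proof of Theorem 2

In the first two lemmas, $G$ is a $p\times k$ standard Gaussian matrix with $k\le p$, and $\mathcal E=\{\|G\|_{\rm op}\le6\sqrt p\}$. By (F4), $\mathbb P(\|G\|_{\rm op}\le5\sqrt p)\ge0.97$.

The first lemma is an information inequality that does not use a likelihood. It moves the parameter and the latent variables together while keeping the observation fixed.

**Lemma B.1.** *Let $\gamma$ be a standard Gaussian vector containing the entries of $G$. Let $F$ be a polynomial map of degree at most two, with Jacobian $J$ and $J_b=\partial_bJ$. Suppose that, for all $v$ and $v'$,*
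$$
\sum_b|J_bv|^2\le\beta^2|v|^2,\qquad\sum_b|J_b^\top v'|^2\le\beta^2|v'|^2. \tag{B.1}
$$
*For $s>0$, let $\mathcal E'=\{\|G\|_{\rm op}\le5\sqrt p,\ JJ^\top\succeq4s^2I\}$. For every coordinate $a$ and bounded measurable $f$,*
$$
\Big(\mathbb E\big[(f(F(\gamma))-\gamma_a)^2\mathbf 1_{\mathcal E}\big]\Big)^{1/2}
\ge\frac{\mathbb P(\mathcal E')-\mathbb E|Je_a|^2/s^2}{2+3\beta/s}.
$$

*Proof.* By (B.1), $\varsigma=\lambda_{\min}(JJ^\top)^{1/2}$ is $\beta$-Lipschitz. The cutoff
$$
\chi=\min\{1,(6\sqrt p-\|G\|_{\rm op})_+\}\cdot\min\{1,(\varsigma/s-1)_+\}
$$
is therefore $(1+\beta/s)$-Lipschitz. It equals one on $\mathcal E'$ and vanishes outside $\mathcal E$.

On $\{\chi>0\}$, let $J^+=J^\top(JJ^\top)^{-1}$ and $\Pi=I-J^+J$. Then $\|J^+\|_{\rm op}\le1/s$ and
$$
\partial_b\Pi=-J^+J_b\Pi-(J^+J_b\Pi)^\top .
$$
Define $\mathbf v=\chi\Pi e_a$, extended by zero. This field is Lipschitz, with $|\mathbf v|\le1$ and $J\mathbf v=0$. By (B.1), $\|\nabla\mathbf v\|_F\le1+3\beta/s$ almost everywhere.

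Put $\mathcal D=\gamma^\top\mathbf v-\operatorname{div}\mathbf v$. Gaussian integration by parts [15, Section 1.3] gives
$$
\mathbb E[\varphi\mathcal D]=\mathbb E[\nabla\varphi^\top\mathbf v],\qquad
\mathbb E\mathcal D^2=\mathbb E|\mathbf v|^2+\mathbb E\operatorname{tr}\big((\nabla\mathbf v)^2\big)\le(2+3\beta/s)^2,
$$
for smooth $\varphi$ with polynomially bounded gradient. Taking $\varphi=g\circ F$ with $g$ smooth and compactly supported shows that $\mathbb E[\mathcal D\mid F]=0$. Hence
$$
\mathbb E[(\gamma_a-f(F))\mathcal D]=\mathbb E[\chi\Pi_{aa}]\ge\mathbb P(\mathcal E')-\mathbb E|Je_a|^2/s^2 .
$$
Since $\mathcal D=0$ outside $\mathcal E$, Cauchy–Schwarz completes the proof. ∎

**Lemma B.2.** *Let $\Theta(G)=\Theta^\circ+GR^\top/\sqrt p$, where $R$ has orthogonal columns of lengths $r_j>0$. Suppose every bounded estimator $\hat G$ satisfies $\mathbb E[(\hat G_{lj}-G_{lj})^2\mathbf 1_{\mathcal E}]\ge c$ for all $l,j$. Then, in either norm, every estimator satisfies*
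$$
\mathbb P\big(\mathcal E\cap\{\|\tilde\Theta-\Theta(G)\|\ge c'\|r\|\}\big)\ge c',
$$
*where $c'>0$ depends only on $c$. The same holds for the perturbation $RG^\top/\sqrt p$.*

*Proof.* Replace $\tilde\Theta$ by a nearest matrix $\Theta(\hat G)$ with $\|\hat G\|_{\rm op}\le6\sqrt p$. On $\mathcal E$, this at most doubles the error. With $E=(\hat G-G)/\sqrt p$, the new error is $\|E\operatorname{diag}(r)\|$. On $\mathcal E$,
$$
12\|r\|\ge\|E\operatorname{diag}(r)\|\ge\tfrac1{12}\|E^\top E\operatorname{diag}(r)\|\ge\tfrac1{12}\big\|(r_j|Ee_j|^2)_j\big\| .
$$
The last step keeps only the diagonal. By Jensen's inequality, the error times $\mathbf 1_{\mathcal E}$ has mean at least $c\|r\|/12$. As it is bounded by $12\|r\|$, the claim follows. ∎

**Lemma B.3.** *For each $\delta\in(0,1)$ there is $c_0>0$ with the following property. Let $L_1,\dots,L_n$ be i.i.d. matrices with $k\le p$ columns. Suppose $W_i=L_i^\top L_i$ satisfies $W_i\preceq I$ and $n\mathbb EW_i\preceq2c_0pI$. Let $\Xi$ be an independent $n\times p$ standard Gaussian matrix, and let $\mathcal T$ have blocks*
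$$
\mathcal T_{il}=(\Xi\Xi^\top-pI)_{il}\,L_iL_l^\top .
$$
*With probability at least $0.9$, we have $\sum_iW_i\preceq pI$ and $\|\mathcal T\|_{\rm op}\le\delta p$.*

*Proof.* First fix the $L_i$, and suppose $\sum_iW_i\preceq NI$ for a positive integer $N\le p$. For a partition $\mathcal P$ of $\{1,\dots,2b\}$, write $i\sim\mathcal P$ if $(i_1,\dots,i_{2b})$ is constant on its blocks. We claim that
$$
\Big\|\sum_{i\sim\mathcal P}W_{i_1}\cdots W_{i_{2b}}\Big\|_{\rm op}\le N^{|\mathcal P|}. \tag{B.2}
$$
Introduce a tensor factor $\mathbb R^n$ for each block of size at least two. The sum is then a product of $2b$ operators, each acting as the identity on the factors of other blocks. The first, intermediate and last positions of such a block carry
$$
\sum_iW_i\otimes e_i^\top,\qquad\sum_iW_i\otimes e_ie_i^\top,\qquad\sum_iW_i\otimes e_i,
$$
respectively. Their norms are at most $\sqrt N$, $1$ and $\sqrt N$, because $W_i^2\preceq W_i$. A singleton carries $\sum_iW_i$, of norm at most $N$. This proves (B.2).

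Put $M=\Xi\Xi^\top-pI$. Wick's formula gives
$$
\mathbb E[M_{i_1i_2}M_{i_2i_3}\cdots M_{i_{2b}i_1}]=\sum_\pi a_\pi\mathbf 1\{i\sim\mathcal P_\pi\}.
$$
Here $\pi$ runs over the pairings of the $4b$ Gaussian factors that never pair the two factors of one entry of $M$. The weights $a_\pi$ are powers of $p$, and neither $a_\pi$ nor $\mathcal P_\pi$ depends on $n$. Let $\Xi_N$ be $N\times p$ standard Gaussian. By (B.2),
$$
\mathbb E\operatorname{tr}\mathcal T^{2b}
=\sum_\pi a_\pi\sum_{i\sim\mathcal P_\pi}\operatorname{tr}(W_{i_1}\cdots W_{i_{2b}})
\le k\sum_\pi a_\pi N^{|\mathcal P_\pi|}
=k\,\mathbb E\operatorname{tr}(\Xi_N\Xi_N^\top-pI)^{2b}.
$$
For $p\ge2$, take $b=\lceil\log p\rceil$, so that $(kN)^{1/(2b)}\le e$. Then (F4) yields
$$
\mathbb E\|\mathcal T\|_{\rm op}\le C\big(\sqrt{p(N+b)}+N+b\big).
$$

Take $N=\lceil\nu p\rceil$. For small $\nu=\nu(\delta)$ and $p\ge p_0(\delta)$, this is at most $\delta p/20$. By (F2),
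$$
\mathbb E\Big\|\sum_iW_i\Big\|_{\rm op}\le4c_0p+\log p\le\nu p/20,
$$
after decreasing $c_0$ and increasing $p_0$. Two applications of Markov's inequality prove the lemma for $p\ge p_0$.

For $p<p_0$, we have $\mathbb E\operatorname{tr}\sum_iW_i\le2c_0p_0^2$. Given the $L_i$, we also have $\mathbb E\|\mathcal T\|_F^2\le2p(\operatorname{tr}\sum_iW_i)^2$. Markov's inequality again suffices when $c_0$ is small. ∎

*Proof of Theorem 2.* Write $\eta=\eta_-$ and $H=H_\eta(\Theta^\circ)$, with eigenpairs $(h_j,v_j)$. Let $k$ be the number of $h_j$ exceeding $4\sigma^2$, and put $t_j=\min\{\sigma_j(\Theta^\circ),\sigma\sqrt{D/n}\}$. Then
$$
\psi_j(\Theta^\circ,\eta)\le\sqrt{d_1h_j/n}\;\mathbf 1_{j\le k}+3t_j. \tag{B.3}
$$
We use one prior for each term, omitting a term that vanishes identically.

*The first prior.* Lemma 1(iii) gives $h_j\le2\sigma^2+4\kappa\sigma_j(\Theta^\circ)^2$. So $h_j\le8\kappa\sigma_j(\Theta^\circ)^2$ for $j\le k$, and in particular $k\le d$. Let $p=d_1$, let $R$ have columns $\sqrt{\eta h_j}\,v_j$ for $j\le k$, and set
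$$
\Theta=\Theta^\circ+\Delta,\qquad\Delta=GR^\top/\sqrt p .
$$
On $\mathcal E$ we have $\Delta^\top\Delta\preceq36RR^\top$. Thus $\Theta\in\mathcal N(\Theta^\circ)$ if $c_0\le1/(288\kappa)$.

Define
$$
B_i=(V_{S_i}(\Theta^\circ)+RR^\top)^{-1/2},\qquad L_i=B_iR,\qquad W_i=L_i^\top L_i\preceq I .
$$
Since $\eta H\preceq RR^\top+\sigma^2I$, we have $B_i^2\preceq2(V_{S_i}(\Theta^\circ)+\eta H)^{-1}$. The fixed-point equation gives
$$
n\,\mathbb EW_i\preceq2nR^\top H^{-1}R=2c_0pI. \tag{B.4}
$$

Given $(z_i,S_i)$, write $x_i=\mu_i+\Sigma_i^{1/2}\xi_i$ with $\xi_i$ standard Gaussian. Here $\Sigma_i=(\Sigma_x^{-1}+\sigma_w^{-2}(I-I_{S_i}))^{-1}$, read as a limit if $\sigma_w=0$. Consequently,
$$
(2\kappa^2)^{-1}(\sigma_w^2I+I_{S_i})\preceq\Sigma_i\preceq\kappa I. \tag{B.5}
$$
Conditionally on all $(z_i,S_i)$, the remaining observation is equivalent to $F=(B_iy_i)_{i\le n}$. It is a quadratic function of $\gamma=(G,(\xi_i),(\epsilon_i/\sigma))$, with quadratic part $(L_iG^\top\Sigma_i^{1/2}\xi_i/\sqrt p)_i$.

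We check (B.1) on the event $\mathcal M=\{\sum_iW_i\preceq pI\}$, which depends only on the patterns. For a direction $v$ with components $\dot G$ and $\dot\xi_i$, and for $v'=(v_i')_i$,
$$
\begin{aligned}
\sum_b|J_bv|^2&=\frac1p\sum_i\Big(\operatorname{tr}(W_i)\,\dot\xi_i^\top\Sigma_i\dot\xi_i+\operatorname{tr}(W_i\dot G^\top\Sigma_i\dot G)\Big)\le\kappa|v|^2,\\
\sum_b|J_b^\top v'|^2&=\frac2p\sum_i\operatorname{tr}(\Sigma_i)\,|L_i^\top v_i'|^2\le2\kappa|v'|^2 .
\end{aligned}
$$
So $\beta^2=2\kappa$ is admissible.

Next, the blocks of $JJ^\top$ are
$$
(JJ^\top)_{il}=\mathbf 1_{i=l}\,B_i(\sigma^2I+\Theta^\top\Sigma_i\Theta)B_i+\frac{x_i^\top x_l}{p}L_iL_l^\top .
$$
Let $X$ have rows $x_i^\top$. Unconditionally, $\Xi=X\Sigma_x^{-1/2}$ is standard Gaussian and independent of the $L_i$. Also $XX^\top\succeq\Xi\Xi^\top/\kappa$. On $\mathcal E$, (3) and (B.5) imply
$$
B_i^{-2}\preceq145\kappa^2\big(\sigma^2I+\Theta^\top\Sigma_i\Theta+RR^\top/\kappa\big).
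$$
It follows that, on $\mathcal E$,
$$
JJ^\top\succeq\frac{I}{145\kappa^2}+\frac{\mathcal T}{\kappa p}.
$$
Apply Lemma B.3 with $\delta=1/(290\kappa)$, and choose $4s^2=1/(290\kappa^2)$. This gives $\mathbb P(\mathcal E'\cap\mathcal M)\ge0.87$.

For the coordinate $\gamma_a=G_{lj}$, (B.4) yields
$$
\mathbb E|Je_a|^2=\frac1p\sum_i\mathbb E\big[x_{il}^2(W_i)_{jj}\big]\le2\kappa c_0 .
$$
Decrease $c_0$ so that $2\kappa c_0/s^2\le0.3$. Apply Lemma B.1 conditionally on $(z_i,S_i)_i$, on the event $\mathcal M$, and average using Jensen's inequality. This verifies the hypothesis of Lemma B.2 with $r_j=\sqrt{c_0d_1h_j/n}$. We obtain the lower bound for the first term of (B.3).

*The second prior.* Let $p=D$, and let $R$ have columns $t_je_j/(6\kappa)\in\mathbb R^d$ for those $j$ with $t_j>0$. Take $\Delta=GR^\top/\sqrt p$ if $d_1\ge d_2$, and $\Delta=RG^\top/\sqrt p$ otherwise. On $\mathcal E$ we have $\sigma_j(\Delta)\le t_j$. Since $H\succeq\sigma^2I$, this puts $\Theta^\circ+\Delta$ in $\mathcal N(\Theta^\circ)$.

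Reveal all $x_i,w_i,S_i$ and condition on them. The observation $F=(y_i/\sigma)_i$ is affine in $(G,(\epsilon_i/\sigma))$, so $\beta=0$ and $JJ^\top\succeq I$. For an entry of $G$,
$$
\mathbb E|Je_a|^2\le\frac{n\kappa}{\sigma^2D}\Big(\frac{t_1}{6\kappa}\Big)^2\le\frac1{36}.
$$
Lemma B.1 with $s=1/2$, averaged as before, and Lemma B.2 give the lower bound $c\|t\|$.

By (B.3), one of the two lower bounds is at least $c\|\psi(\Theta^\circ,\eta)\|$. ∎

## Appendix C. Proofs of Section 4

*Proof of Proposition 1.* The first bound is Lemma 1(iii). For the second, put $B=\sigma^2I+\sigma_w^2\Theta^{*\top}\Theta^*$ and $H=H_\eta(\Theta^*)$. By Lemma 1(iii), the eigenvalues $\beta_j$ of $H^{-1/2}BH^{-1/2}$ are at most $1-\eta$. The fixed-point equation gives
$$
\sum_j(1-\eta-\beta_j)=d_2-\operatorname{tr}\big((B+\eta H)H^{-1}\big)
=\mathbb E\operatorname{tr}\big(\Theta^{*\top}I_S\Theta^*(V_S+\eta H)^{-1}\big)\le\mathbb E|S|=m .
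$$
The inequality holds because the last product has rank at most $|S|$ and eigenvalues in $[0,1]$. Each $\beta_j<1/4$ contributes more than $1/2$, so there are at most $k$ such eigenvalues. Thus $H\preceq4B$ on a subspace of codimension at most $k$. The Courant–Fischer theorem completes the proof. ∎

*Proof of Corollary 1.* If $h_j\le C\sigma^2+a_j^2$, then
$$
\psi_j\le C\min(s_j,\lambda_0)+a_j\sqrt{d_1/n}. \tag{C.1}
$$
By Proposition 1, we may take $a_j^2=2(\rho+\sigma_w^2)s_j^2$ for $j\le k$ and $a_j=2\sigma_ws_{j-k}$ for $j>k$. Now sum, using $\sum_j\min(s_j,t)^b\le R_qt^{b-q}$ for $b\in\{1,2\}$. The last assertion follows from the same inequality and $h_j\le2\sigma^2+2(\rho+\sigma_w^2)s_1^2$. ∎

*Proof of Proposition 2.* We use two consequences of Gordon's comparison inequalities [7, 8] and Gaussian concentration. Let $G'$ be $k\times d$ standard Gaussian, let $\|A\|_{\rm op}\le1$, and let $\mathcal X$ be a set of unit vectors. Write $\mathsf w(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}g^\top x$ for its Gaussian width. Each of the following holds with probability at least $1-2e^{-t^2/2}$:
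$$
\inf_{x\in\mathcal X}|G'x|\ge\sqrt k-1-\mathsf w(\mathcal X)-t,\qquad
\sup_{|a|=1}\Big||AG'^\top a|-\|A\|_F\Big|\le\sqrt k+1+t. \tag{C.2}
$$

We may assume $m$ is large in terms of $\delta$. The harmonic mean splits over the row space of $O$ and its complement, where it takes its least possible value $\sigma^2/(1-\eta)$. So we may also assume $O=I_d$. For $\tau>0$, put $M=I+\Lambda^2/\tau$ and $A=\Lambda(\Lambda^2+\tau I)^{-1/2}$. Writing $G_S$ for the rows of $G$ in $S$,
$$
M^{-1/2}V_SM^{-1/2}=\sigma^2(I-A^2)+\frac\tau{d_1}(G_SA)^\top(G_SA). \tag{C.3}
$$

*Lower bound.* Take $\tau=\tau((1-\delta)m)$. Then $\tau/d_1\ge\sigma^2/m$ and $\|A\|_F^2\le(1-\delta)m$. For unit vectors $x$ with $|Ax|\le1-\delta/4$, the first term of (C.3) contributes at least $\sigma^2\delta/4$.

For the other unit vectors, the directions $Ax/|Ax|$ form a set of Gaussian width at most
$$
\|A\|_F/(1-\delta/4)\le(1-\delta/4)\sqrt m .
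$$
By (C.2) and concentration of $|S|$, all these $x$ satisfy $|G_SAx|\ge c\sqrt m$, except with probability $Ce^{-cm}$ over $(G,S)$. In that case $V_S\succeq c\sigma^2M$.

Apply Markov's inequality and decrease $c$. For $G$ outside an event of probability $Ce^{-cm}$, the failure probability over $S$ is at most $e^{-cm}/2$. Lemma 1(iii) gives the lower bound.

*Upper bound.* Take $\tau=\tau((1+\delta)m)$. By (F4), we may assume $\|G\|_{\rm op}\le3\sqrt{d_1}$. If $\tau=\sigma^2/\rho$, Lemma 1(iii) gives $H_\eta\preceq18\sigma^2M$.

Otherwise $\|A\|_F^2=(1+\delta)m\le d_1$, so $\rho'=(1+\delta/2)\rho<1$. Generate $S$ by first drawing $S'$ at rate $\rho'$ and then deleting each element with probability $1-\rho/\rho'\ge\delta/3$. By (C.2) and Markov's inequality, for $G$ outside an event of probability $Ce^{-cm}$, the following holds with probability at least $1/2$ over $S'$:
$$
cm|a|^2\le|AG_{S'}^\top a|^2\le Cm|a|^2\qquad\text{for all }a .
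$$
Fix such an $S'$, and let $\Pi_S$ project onto the row space of $G_SA$. Write $v=v_0+AG_{S'}^\top a$, with $v_0$ orthogonal to the row space of $G_{S'}A$. Then
$$
v^\top(I-\Pi_S)v\ge|v_0|^2+cm\sum_{j\in S'\setminus S}a_j^2 .
$$
Averaging over the deletions and then over $S'$ gives $\mathbb E(I-\Pi_S)\succeq c_1I$, where $c_1$ depends only on $\delta$.

Let $b=2/c_1$ and $\eta\le1/b$. By (C.3),
$$
\mathbb E\big[M^{1/2}(V_S+\eta b\sigma^2M)^{-1}M^{1/2}\big]\succeq\frac{\mathbb E(I-\Pi_S)}{2\sigma^2}\succeq\frac I{b\sigma^2}.
$$
Lemma 1(i) gives $H_\eta\preceq b\sigma^2M$. ∎

*Proof of Corollary 2.* On $\{\|G\|_{\rm op}\le3\sqrt{d_1}\}$ we have $s_j\le3\ell_j$. Combine Theorem 1, Proposition 2 and (C.1). ∎

*Proof of Corollary 3.* The upper bound follows as in Corollary 1, using $s_j\le\omega$ and $\sum_j\min(s_j,t)^2\le t^2r(t)$ at $t=\lambda_0$ and $t=\omega$.

For the lower bound, let $t\le\omega$. If $\Theta^\circ$ has rank at most $r(t)/2$ and operator norm at most $t/2$, then $\mathcal N(\Theta^\circ)$ lies in the class. We apply Theorem 2 at three such centres.

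1. Take $\lfloor r(\lambda_0)/2\rfloor$ singular values equal to $\lambda_0/2$. Then $\|\psi\|_F^2\ge c\lambda_0^2r(\lambda_0)$.

2. Take $\lfloor r(\omega)/2\rfloor$ singular values equal to $\omega/2$. Lemma 1(iii) gives $h_j\ge\sigma_w^2\omega^2/4$ for these indices. Hence $\|\psi\|_F^2\ge c\sigma_w^2\omega^2r(\omega)d_1/n$.

3. Take a matrix of the form (4) with $\ell_j=\omega/6$ for $j\le k=\lfloor\min(r(\omega)/2,m/16)\rfloor$ and $\ell_j=0$ otherwise. For small $c$, the range of $n$ forces $m$ to be large and puts $\eta_-$ in the range of the lower bound of Proposition 2. Moreover, $\tau(m/2)=\sigma^2/\rho$. By that proposition, monotonicity in $\sigma_w$ and (F4), some realization has $\sigma_j(\Theta^\circ)\in[\omega/12,\omega/2]$ and $h_j\ge c\rho\omega^2$ for $j\le k$. Hence $\|\psi\|_F^2\ge c\rho\omega^2\min\{r(\omega),m\}d_1/n$.

The largest of the three bounds is at least $c\mathcal R$. ∎
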